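# Size limits and decomposition of winner-take-all circuits with delayed shared inhibition

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hard winner-take-all (WTA) circuit, units that are unstable on their own compete through shared inhibition. A large circuit needs time to collect and distribute this signal. We determine, up to constant factors, how many threshold-linear units can then compete. We require stable winners and convergence from every initial state, for all constant inputs and over a twofold range of inhibitory gain. If the self-excitation is $1+a$ and inhibition is any stable linear filter of the summed activity with latency $\delta$, there can be at most $\frac12\coth^2(a\delta/2)\approx 2/(a\delta)^2$ units. For latencies up to one membrane time constant, a mixture of fast and slow inhibition supports every size below $1/(22a^2\delta^2)$. Under explicit bounds on module size and coupling, arbitrarily many such modules can be coupled symmetrically, and activity still approaches the equilibria. We then answer a question of Rutishauser, Douglas and Slotine by decomposing a hard WTA of any size into a tree of two-unit WTAs with local feedforward inhibition. The tree is globally convergent, has the same stable states, and selects the same winner from rest. With bounded fan-in and weights, linear pooling needs relay neurons faster than the $N$ competing units by a factor of order $\sqrt N\log N$. The tree needs a factor of order $\log N$, which is optimal among circuits with shared inhibition whose winners can be linearized.

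## 1 Introduction

Competition through shared inhibition is a standard model of selection in cortex and in neuromorphic hardware. Rutishauser, Douglas, and Slotine (2011) proposed to understand large networks of such circuits through their modules. They derived conditions on the excitatory and inhibitory gains of a WTA in which the number of competing units plays no role. They also noted that one inhibitory neuron has limited reach, and they asked whether and how a large WTA can be decomposed into small ones with the same function.

The closest earlier answer is due to Rutishauser, Slotine, and Douglas (2012), who merge WTAs by sending the summed activity of each to the inhibitory neurons of all. This needs all-to-all wiring between modules, and it adds a stage to the inhibitory loop. With bounded fan-in, the number of stages must grow with the circuit. Decomposition therefore depends on a more basic question: how many units can compete if inhibition arrives late?

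Slow inhibition can make a WTA oscillate (Ermentrout, 1992), and so can delayed feedback (Brandt & Wessel, 2007). In all-inhibitory Hopfield networks the critical delay is roughly inversely proportional to size (Marcus & Westervelt, 1989). These results concern particular circuits and leave open what better inhibitory dynamics could achieve. In the other direction, the Lyapunov function of Seung, Richardson, Lagarias, and Hopfield (1998) covers multistable excitatory-inhibitory networks, but without latency. Recent conditions based on diagonal stability (Betteti et al., 2025; "Global stability certificates," 2026) give a unique equilibrium, so they exclude the hard WTA.

We prove an upper bound on size that holds for every stable linear inhibitory pathway, given global convergence over a twofold range of gain. It scales as the inverse square of the latency. For latencies up to one membrane time constant we attain it within a constant factor, in the full nonlinear dynamics. Inhibition with a single time constant gives at most the inverse first power. Finally, pooling by a maximum removes the dependence on size at a given latency, and this yields a decomposition into modules of bounded size.

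## 2 Results

Section 2.1 defines the circuit and Section 2.2 proves the size limit. Section 2.3 proves convergence of coupled circuits with latency, which supplies the matching construction. Section 2.4 gives the decomposition, and Section 2.5 bounds the speed required of its neurons.

### 2.1 The winner-take-all network with a general inhibitory pathway

Time is measured in units of the excitatory time constant, and $[v]_+=\max(v,0)$. The $N$ competing units obey

$$\dot x_i+x_i=[I_i+\alpha x_i-y]_+,\qquad \alpha=1+a,\quad a>0, \tag{1}$$

with constant inputs $I_i\ge0$. A unit is *silent* when the argument of its rectifier is at most zero. A *linear pathway* produces the shared inhibition

$$y(t)=\eta\int_{[0,\infty)}S(t-u)\,k(du),\qquad S=\sum_j x_j. \tag{2}$$

Here $\eta$ is a gain factor and $k$ is any finite signed measure. Its transfer function $K(s)=\int e^{-su}k(du)$ is bounded and continuous on $\operatorname{Re}s\ge0$ and holomorphic inside. The pathway has *latency* $\delta$ if $k$ is supported in $[\delta,\infty)$. The circuit of Rutishauser et al. (2011), with zero thresholds, has $K(s)=\beta_1\beta_2/(1+s)$. Initial histories are nonnegative, bounded and Lipschitz. Solutions exist for all time and stay nonnegative.

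Write
$$\Delta_\kappa(s)=s-a+\kappa K(s).$$
When $n$ units are active, their common deviation from equilibrium has characteristic function $\Delta_{n\eta}$.

**Definition.** The circuit is *reliable* if, for every $\eta\in[1,2]$,

1. a lone winner is linearly stable, that is, $\Delta_\eta$ has no zero in $\operatorname{Re}s\ge0$; and
2. every solution converges, for every input.

We record what such a circuit computes. Let $\beta>a$ be the total steady inhibitory gain, and let $I\ne0$. The *lone-winner states* are

$$x_w=\frac{I_w}{\beta-a},\qquad x_j=0\ \text{ and }\ I_j<\frac{\beta I_w}{\beta-a}\quad(j\ne w). \tag{3}$$

Every other equilibrium has an active unit $w$ and a second unit $j$ that is active or exactly at threshold. Their small deviations $\xi_w,\xi_j$ satisfy $\frac{d}{dt}(\xi_j-\xi_w)\ge a(\xi_j-\xi_w)$, because the shared inhibition cancels. Such an equilibrium is unstable, and $a$ is the rate at which ties are broken.

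The difference $d=x_i-x_j$ satisfies

$$\dot d=(\alpha\chi-1)d+\chi\,(I_i-I_j),\qquad 0\le\chi(t)\le1, \tag{4}$$

where $\chi$ is a difference quotient of the rectifier, taken to be zero when both units are silent. From rest, the activities are therefore ordered like the inputs. Two active units at an equilibrium satisfy $a(x_i-x_j)=I_j-I_i$, which is the opposite order. Hence a reliable circuit started at rest selects the largest input whenever that input is unique.

### 2.2 Maximal size of a single WTA

**Theorem 1.** *Let $a,\delta>0$.*

*(a) If a linear pathway with latency $\delta$ makes a circuit of $N$ units reliable, then*
$$N\le\frac12\coth^2\frac{a\delta}{2}\le\frac{2}{(a\delta)^2}+\frac12 .$$

*(b) If $\delta\le1$ and $1\le N<1/(22a^2\delta^2)$, some linear pathway with latency $\delta$ and nonnegative kernel makes the circuit reliable.*

Part (b) is proved in Section 2.3. Part (a) rests on the observation that any number of units between $1$ and $N$ can be tied, so one pathway must cope with a wide range of loop gains.

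**Lemma 1.** *In a reliable circuit, $\Delta_\kappa$ has no zero in $\operatorname{Re}s\ge0$ for any real $\kappa\in[1,2N]$.*

*Proof.* On $[0,\infty)$ the function $\Delta_1$ is real, has no zero, and tends to $+\infty$. So $K(0)>a$, and $\Delta_\kappa(0)>0$ for all $\kappa\ge1$.

Suppose the claim fails. Since $K$ is bounded, the zeros in question lie in a compact set, so there is a least offending $\kappa$, and $\kappa>1$. A zero in the open half-plane would persist for slightly smaller $\kappa$, by Rouché's theorem. Thus $\Delta_\kappa(i\omega)=0$ for some real $\omega\ne0$.

Put $n=\lceil\kappa/2\rceil\le N$ and $\eta=\kappa/n\in[1,2]$. Give $n$ units the input $1$ and the activity
$$x_i(t)=\frac1{\Delta_\kappa(0)}+\varepsilon\cos\omega t .$$
Give the other units zero input and zero activity. For small $\varepsilon>0$, the first group has $\dot x_i+x_i>0$, and $y>0$. So this is an exact solution of (1) and (2). It does not converge, a contradiction. ∎

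The next step is the conformal mapping argument for gain margins of Tannenbaum (1980) and Khargonekar and Tannenbaum (1985).

**Lemma 2.** *Let $M>1$, and suppose that $\Delta_\kappa$ has no zero in $\operatorname{Re}s\ge0$ for $\kappa\in[1,M]$. Then there is a function $\Phi$, continuous on this half-plane and holomorphic inside, with*
$$|\Phi|\le\min\left(1,\frac{M|K|}{|\Delta_1|}\right),\qquad \Phi(a)=\frac{\sqrt M-1}{\sqrt M+1}.$$

*Proof.* Let $\Psi=\Delta_M/\Delta_1$. If $\Psi(s)=-t$ with $t\ge0$, then $\Delta_\kappa(s)=0$ for $\kappa=(M+t)/(1+t)$. So $\Psi$ omits $(-\infty,0]$ and has a square root with positive real part. Put
$$\Phi=\frac{\sqrt\Psi-1}{\sqrt\Psi+1}=\frac{\Psi-1}{(\sqrt\Psi+1)^2}.$$
Then $|\Phi|<1$ and $|\Phi|\le|\Psi-1|=(M-1)|K|/|\Delta_1|$. Finally, $\Delta_\kappa(a)=\kappa K(a)$ gives $\Psi(a)=M$. ∎

*Proof of Theorem 1(a).* Apply both lemmas with $M=2N$. On the half-plane, $|\Delta_1|$ is bounded away from zero, and the latency makes $e^{s\delta}K(s)$ bounded. So $e^{s\delta}\Phi(s)$ is bounded. Its modulus is at most $1$ on the imaginary axis, and hence everywhere, by the Phragmén–Lindelöf principle. At $s=a$ this gives
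$$\frac{\sqrt{2N}-1}{\sqrt{2N}+1}\le e^{-a\delta},$$
which is the first inequality. The second follows from $\coth^2z\le1+z^{-2}$. ∎

#### 2.2.1 Examples

*One inhibitory time constant.* Let $K(s)=\beta e^{-s\delta}/(1+s/\theta)$ with $\beta>a$. The characteristic equation is $p(s)+\kappa\beta e^{-s\delta}=0$, where $p(s)=(s-a)(1+s/\theta)$. As $\delta$ increases, roots cross at $i\omega$, $\omega>0$, in the direction given by the sign of $\frac{d}{d\omega}|p(i\omega)|^2$ (Cooke & van den Driessche, 1986). Here that direction is always to the right. Stability therefore requires $a<\theta$ and a delay below the first crossing $\delta_c$, at which
$$\kappa\beta\cos\omega\delta_c=a+\omega^2/\theta,\qquad \kappa\beta\sin\omega\delta_c=\omega(1-a/\theta).$$
Thus $\omega\delta_c<\pi/2$ and $\kappa\beta\delta_c<\pi/2$. By Lemma 1, reliability requires $N<\pi/(4a\delta)$.

For $\alpha=1.2$, a membrane time constant of 20 ms and a latency of 1 ms, one time constant supports at most 78 units. Theorem 1 gives a pathway that supports 454, and shows that no linear pathway supports more than 20,000.

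*Merged WTAs.* With equal local and remote weights and unit time constants, the circuit of Rutishauser et al. (2012) has $K(s)=\beta/(1+s)^2$. For $a<1/2$, $\Delta_\kappa$ has imaginary zeros when $\kappa\beta=2(1-a)^2$. Their simulations use $\alpha=1.2$ and $\beta=0.6$. At $\beta=0.64$, which still meets their stability conditions, two tied units have the periodic solution constructed in Lemma 1.

*Failure from rest.* Those periodic solutions need tied inputs and a particular gain. For a pure delay, a large circuit also fails on an open set of inputs.

**Proposition 1.** *Let $K(s)=\beta e^{-s\delta}$ with $\beta,\delta>0$, and let $\eta=1$. For all sufficiently large $N$ there is an $\varepsilon>0$, depending on $N$, such that the following holds. If $|I_i-1|\le\varepsilon$ for all $i$ and the circuit starts at rest, then all units burst together infinitely often and no winner emerges.*

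The proof is in Appendix B.

### 2.3 Stability of bidirectionally coupled WTAs with latency

Consider any finite number of modules, each with at most $N$ units:

$$\dot x+x=[I+\alpha x+\Gamma x-y]_+ . \tag{5}$$

The matrix $\Gamma$ is symmetric, with all eigenvalues at most $\gamma$, where $\gamma\ge0$. For nonnegative couplings it suffices that each unit receives total weight at most $\gamma$.

The units of module $m$ share an inhibition $y_m$, produced from their sum $S_m$ by

$$K_m(s)=\beta\,\widehat D_m(s)\left(4\delta\theta+(1-4\delta\theta)\frac{\theta}{s+\theta}\right). \tag{6}$$

Here $D_m$ is any probability measure on $[0,\infty)$ with mean at most $\delta$, and $\widehat D_m$ is its Laplace transform. It can describe a conduction delay or a chain of relay neurons. A fraction $4\delta\theta$ of the relayed signal acts directly, and the rest passes through a slow synapse of rate $\theta$.

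**Theorem 2.** *Suppose that*
$$\alpha+\gamma<1+\min(\beta,\theta),\qquad 0<\delta\le\min\left(1,\frac1{4\theta}\right),\qquad 11N\beta\theta\delta^2\le1 .$$
*Then, for every constant input, every solution of (5) and (6) is bounded and approaches the set of equilibria. It converges to one equilibrium for all inputs outside a finite union of hyperplanes, and for all inputs if $\Gamma=0$.*

The number of modules does not appear. For $\theta=1$, the first condition includes the range $\alpha+\gamma<2\sqrt\beta$, $\beta<1$, of Rutishauser et al. (2011).

The proof pairs a second-order form of the dynamics with $\dot x+\delta\ddot x$, in the manner of Popov (1961). At $\delta=0$ it reduces to the Lyapunov function of Seung et al. (1998). The term $\delta\ddot x$ supplies the damping that gives the square law.

*Proof.* **Step 1: a second-order equation.** Put $B=a\,\mathrm{Id}+\Gamma$, $\bar a=a+\gamma$, $\mu=\theta\beta$ and $\sigma_m=\dot S_m$. Write $D_mf$ for the convolution of $f$, including its history, with $D_m$. The bracket in (6) equals $\theta(1+4\delta s)/(s+\theta)$, so
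$$\dot y_m+\theta y_m=\mu S_m+\mu w_m,\qquad w_m=4\delta D_m\sigma_m-(S_m-D_mS_m).$$

Let $v$ be the argument of the rectifier in (5), and put $r=[-v]_+$. Then $r=\dot x-Bx-I+y$. Both $r$ and $\dot x$ are locally Lipschitz for $t\ge0$, and the identities below hold almost everywhere. Define
$$U(x)=\frac\mu2\sum_mS_m^2-\frac\theta2\,x\cdot Bx-\theta I\cdot x .$$
Applying $d/dt+\theta$ to $r$ gives

$$\ddot x+(\theta-B)\dot x+\nabla U+\mu w=\dot r+\theta r, \tag{7}$$

where $w$ has the entry $w_m$ on each unit of module $m$.

**Step 2: a dissipation inequality.** Where $r_i=0$, we have $\dot r_i+\theta r_i=0$ almost everywhere. Where $r_i>0$, the unit is silent, so $\dot x_i=-x_i$ and $\ddot x_i=x_i$. With $R=x\cdot r\ge0$, it follows that $\dot R=x\cdot\dot r-R$ and
$$(\dot x+\delta\ddot x)\cdot(\dot r+\theta r)=-(1-\delta)\big(\dot R+(1+\theta)R\big).$$
Also,
$$\ddot x\cdot\nabla U=\ddot U-\mu\sum_m\sigma_m^2+\theta\,\dot x\cdot B\dot x .$$
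Define
$$V=\tfrac12|\dot x|^2+\tfrac\delta2\,\dot x\cdot(\theta-B)\dot x+(1-\delta)R\ \ge0 .$$
The scalar product of (7) with $\dot x+\delta\ddot x$ then reads
$$\frac d{dt}(V+U+\delta\dot U)+\dot x\cdot\big(\theta-(1-\delta\theta)B\big)\dot x+\delta|\ddot x|^2+\mu\sum_m\big((\sigma_m+\delta\dot\sigma_m)w_m-\delta\sigma_m^2\big)=-(1-\delta)(1+\theta)R .$$
By the Cauchy–Schwarz inequality, $|\ddot x|^2\ge N^{-1}\sum_m\dot\sigma_m^2$, and by assumption $N^{-1}\ge11\mu\delta^2$. Hence

$$\frac d{dt}(V+U+\delta\dot U)+(\theta-\bar a)|\dot x|^2+\mu\sum_mJ_m\le0, \tag{8}$$

where $J_m=11\delta^3\dot\sigma_m^2-\delta\sigma_m^2+(\sigma_m+\delta\dot\sigma_m)w_m$.

**Step 3: the latency terms.** Fix a module and drop its index. Let $H(t)=D((t,\infty))$, so that $0\le H\le1$ and $\int H\le\delta$. Let $\star$ denote convolution over $[0,t]$. If $f$ is bounded for $t\le0$ and locally Lipschitz for $t\ge0$, Fubini's theorem gives
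$$f-Df=H\star\dot f+O(H(t)).$$
The last term comes from the history and is square integrable.

Let $\|\cdot\|$ be the norm of $L^2(0,T)$, and put $P=\|\sigma\|$ and $Q=\delta\|\dot\sigma\|$. Below, $C$ denotes constants independent of $T$. Young's inequality gives
$$\|S-DS\|\le\delta P+C,\qquad\|\sigma-D\sigma\|\le Q+C,\qquad\|D\sigma\|\le P+C .$$
Therefore
$$\int_0^T(\sigma+\delta\dot\sigma)w\ \ge\ 4\delta(P^2-PQ)-4\delta PQ-\delta P(P+Q)-C(P+Q),$$
and so
$$\int_0^TJ\ \ge\ \delta\,(2P^2-9PQ+11Q^2)-C(P+Q).$$
The quadratic form is positive definite because $81<88$. Thus $\int_0^TJ$ is bounded below uniformly in $T$.

**Step 4: convergence.** Integrating (8) gives

$$U+\delta\dot U+(\theta-\bar a)\int_0^T|\dot x|^2\le C \tag{9}$$

at every time $T$. In particular $U+\delta\dot U\le C$, so $U$ is bounded above. Since $x\ge0$, we have $\sum_mS_m^2\ge|x|^2$, and hence
$$U\ge\tfrac\theta2(\beta-\bar a)|x|^2-\theta|I||x| .$$
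So $x$ is bounded, and then so are $y$, $\dot x$, $\ddot x$ and $\dot U$. By (9), $\dot x$ is square integrable. It is also Lipschitz, so $\dot x\to0$. Dominated convergence gives $y_m-\beta S_m\to0$. Every limit point is therefore an equilibrium.

The limit set is connected, so the solution converges if there are finitely many equilibria. An equilibrium with a given support solves a square linear system whose right side is the restriction of $I$ to that support. If the matrix is singular, solvability confines $I$ to a hyperplane. If $\Gamma=0$, its eigenvalues are among $-a$ and $n\beta-a$ with $n\ge1$, and none is zero. ∎

*Proof of Theorem 1(b).* Take one module with $\Gamma=0$, and let $D$ be the point mass at $\delta$. Choose $\beta=\theta>a$ with $22N\beta^2\delta^2\le1$. Then $4\delta\theta<1$, so the kernel of (6) is nonnegative. Theorem 2, with $\eta\beta$ in place of $\beta$, gives convergence for every $\eta\in[1,2]$.

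Suppose that $\Delta_\eta(s)=0$ with $\operatorname{Re}s\ge0$. Then $\operatorname{Re}e^{st}$ solves the linear equation of one unit with zero input. Steps 1 to 4 apply to this equation with $r=0$, and with one unit they do not need $x\ge0$. So the derivative of $\operatorname{Re}e^{st}$ tends to zero, which forces $s=0$. But $\Delta_\eta(0)=\eta\beta-a>0$. ∎

### 2.4 Decomposition of a WTA of arbitrary size

The limit in Theorem 1 arises because $n$ tied units multiply the loop gain by $n$. The maximum of the activities avoids this, and it equals their sum in every lone-winner state. We compute it with small WTAs.

A *gate* has inputs $u_1,u_2\ge0$ and six neurons with time constant $\tau$. For $j=1,2$,

$$\begin{aligned}\tau\dot e_j+e_j&=u_j,&\qquad\tau\dot q+q&=\tfrac12(u_1+u_2),\\ \tau\dot f_j+f_j&=[e_j-q]_+,&\qquad\tau\dot f_0+f_0&=\tfrac12(e_1+e_2).\end{aligned}$$

Rectifiers with nonnegative arguments are omitted. The units $f_1,f_2$ form a two-unit WTA with shared feedforward inhibition $q$: at equilibrium only the one with the larger input is active. The gate's output is $u=f_0+f_1+f_2$. Since $q-\frac12(e_1+e_2)$ decays like $e^{-t/\tau}$,

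$$\tau\dot u+u=\max(e_1,e_2)+O(e^{-t/\tau}). \tag{10}$$

Let $N=2^L$ with $L\ge1$, adding units with zero input if necessary. The units (1) feed a binary tree of $N-1$ gates. The output of the root descends through a binary tree of $N-1$ relay neurons in $L$ levels. Each relay obeys $\tau\dot z+z=u$, where $u$ is the signal of its parent. The relays of the last level are inhibitory, and each inhibits two competing units with weight $\beta$. Write $y_i$ for the inhibition received by unit $i$.

This circuit has $7(N-1)$ auxiliary neurons. Every neuron has at most six inputs and three targets, and every inhibitory neuron has two targets. No weight depends on $N$.

**Theorem 3.** *Let $0<a<\beta$ and $36\,\beta\max(1,\beta)\,\tau L\le1$. For every constant input $I\ge0$, $I\ne0$:*

*(a) The solution converges from every nonnegative initial state.*

*(b) The stable equilibria are exactly the lone-winner states (3) of the undivided WTA. Each is exponentially stable.*

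*(c) Suppose the circuit starts at rest and $I_j\le(1-\varepsilon)I_1$ for all $j\ne1$, where $0<\varepsilon\le1$. Then $x_1\to I_1/(\beta-a)$, and all other competing units are silent for $t\ge C+a^{-1}\log(1/\varepsilon)$. The constant $C$ depends only on $\alpha$ and $\beta$.*

Let $F(t)=\tau^{-1}e^{-t/\tau}$, and let $D$ be its $3L$-fold convolution, which has mean $\delta=3L\tau$. The proof reduces the network to one unit, governed by the following lemma. The lemma is proved in Appendix A.

**Lemma 3.** *Under the assumptions of Theorem 3, put $\lambda=\frac12\min(1,\beta-a)$. Let the scalar function $x\ge0$ solve*
$$\dot x+x=[I+\alpha x-\beta D\star x-\zeta]_+,$$
*where $I\ge0$ and $|\zeta(t)|\le Ze^{-\lambda t}$. With $x^*=I/(\beta-a)$,*
$$|x-x^*|+|\dot x|\le C\,(x^*+x(0)+Z)\,e^{-\lambda t},$$
*where $C$ depends only on $\alpha$ and $\beta$.*

*Proof of Theorem 3.* **(a)** The descending tree is linear, so $y_i-y_j$ is a polynomial times $e^{-t/\tau}$. Equation (4) holds with $I_i-I_j$ replaced by $I_i-I_j-y_i+y_j$. This quantity is eventually nonnegative or eventually nonpositive. In the first case the set $\{d\ge0\}$ is eventually invariant, and in the second case $\{d\le0\}$ is. So the units eventually keep a fixed weak order. Restart time there, and let $x_1$ be the largest.

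Call a function *transient* if it is bounded by a polynomial times $e^{-t/\tau}$. We claim that a gate at height $\ell$ has output $F^{\star2\ell}\star x_j$ plus a transient, where $x_j$ is the largest unit below it. This follows by induction from (10), because convolution with $F$ preserves order and the maximum is Lipschitz. Hence

$$y_i=\beta D\star x_1+\text{transient}. \tag{11}$$

Since $\lambda\tau<1$, Lemma 3 gives $x_1\to x^*=I_1/(\beta-a)$. So every $y_i$ tends to $\beta x^*$.

Each other unit is bounded by $x_1$ and satisfies $\dot x_j=G_j(x_j)+o(1)$, where
$$G_j(x)=\max(-x,\ ax+I_j-\beta x^*).$$
A level at which $G_j\ne0$ can be crossed in only one direction at late times. Since $G_j$ has at most two zeros, $x_j$ converges. The auxiliary neurons form a feedforward network with convergent inputs, so they converge too.

**(b)** At equilibrium, $y_i=\beta\max_jx_j$, so the states (3) are equilibria. Every other equilibrium is unstable by the argument after (3). That argument applies because the $y_i$ remain equal when only a competing unit is perturbed.

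Near a state (3), the losers are silent. They decay exponentially, as do the gates off the winner's path. All remaining rectifiers are strictly above or below threshold, so the rest of the circuit is a linear system forced by these decaying terms. Its eigenvalues are among $-1/\tau$ and the solutions of
$$s+\beta-a=\beta\,(1-\widehat D(s)).$$
If $\operatorname{Re}s\ge0$, the left side has modulus greater than $|s|$, while the right side has modulus at most $\beta\delta|s|\le|s|$. So all eigenvalues have negative real part.

**(c)** From rest, the $y_i$ are equal, the order is fixed from the start, and (11) holds without a transient. Lemma 3 applies to $x_1$ with $x(0)=Z=0$.

Put $\rho=a/(1+2\alpha)$, and let $v_i$ be the argument of the rectifier of unit $i$. After a time that depends only on $\alpha$ and $\beta$, the value $v_1=\dot x_1+x_1$ stays within $\rho x^*$ of $x^*$. From then on, $d=x_1-x_j\ge0$ satisfies
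$$\dot d=\min(v_1-d,\ ad+I_1-I_j).$$
While $d\le(1-2\rho)x^*$, this is at least $\min(\rho x^*,\,ad+\varepsilon I_1)$. So $d$ reaches $(1-2\rho)x^*$ within a further time
$$\frac1\rho+\frac1a\log\left(1+\frac{a}{(\beta-a)\varepsilon}\right),$$
and never falls below that level again. Thereafter $v_j\le v_1-\alpha d\le\big(1+\rho-\alpha(1-2\rho)\big)x^*=0$. ∎

The decomposition also works when all neurons have the same time constant. Multiplying $a$, $\beta$ and $I$ by $1/(36\beta L)$ leaves the states (3) unchanged and meets the hypothesis with $\tau=1$. The cost is a slower decision.

### 2.5 Large networks with bounded fan-in

We now keep $a$ fixed and ask how fast the auxiliary neurons must be. A *relay network* consists of finitely many linear or threshold-linear neurons with time constant $\tau$. Each receives at most $\nu\ge2$ inputs from relay neurons or competing units, with total absolute weight at most $\Lambda\ge1$. Loops and weights of either sign are allowed. The shared inhibition $y$ is $\eta$ times the activity of one output neuron.

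The network *pools linearly* if it is linear and stable and all competing units act through the same transfer function, so that (2) holds. It has *stable linearizable winners* if the following holds for each unit $i$. When $i$ is the lone winner, its small deviations act on the output through a stable filter $K_i$, obtained by deleting the silent relay neurons, and $s-a+\eta K_i(s)$ has no zero in $\operatorname{Re}s\ge0$ for $\eta\in[1,2]$.

**Theorem 4.** *Fix $a$, $\nu$ and $\Lambda$. There is a $c>0$ such that, for all sufficiently large $N$:*

*(a) A reliable circuit that pools linearly has $1/\tau\ge c\sqrt N\log N$.*

*(b) A circuit with stable linearizable winners has $1/\tau\ge c\log N$.*

*For any $\beta>a$, both orders are attained with $\nu=6$ and $\Lambda=3\max(1,\beta)$, by circuits with steady gain $\eta\beta$ that converge globally for all $\eta\in[1,2]$.*

*Proof.* Every competing unit has a path to the output, since otherwise it could not be a stable winner. At most $\nu^\ell$ of these units lie within $\ell$ synapses of the output. So the farthest lies at a distance $L$ with $\nu^L\ge N$. Summing over paths, its transfer function satisfies
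$$|K(s)|\le\sum_{j\ge L}\left(\frac{\Lambda}{|1+\tau s|}\right)^j\le2\left(\frac{\Lambda}{|1+\tau s|}\right)^L\qquad\text{if }|1+\tau s|\ge2\Lambda .$$

Lemma 2 applies with $M=2N$ in case (a), by Lemma 1, and with $M=2$ in case (b). In both cases $M\le2\nu^L$. Put $\tau_0=\min(\tau,1,1/a)$ and $\Omega=3\nu\Lambda/\tau_0\ge6$. For $|\omega|\ge\Omega$ we have $|K(i\omega)|\le2(3\nu)^{-L}\le1$ and $|\Delta_1(i\omega)|\ge4$. Hence $|\Phi(i\omega)|\le e^{-L}$ there.

Elsewhere on the axis $|\Phi|\le1$, so the Poisson inequality for bounded holomorphic functions gives
$$\log|\Phi(a)|\le\frac1\pi\int\frac{a\log|\Phi(i\omega)|}{a^2+\omega^2}\,d\omega\le-\frac{2L}\pi\arctan\frac a\Omega\le-\frac{La}{2\Omega}.$$
On the other hand, $-\log\Phi(a)=2\operatorname{artanh}(M^{-1/2})\le3/\sqrt M$ for $M\ge2$. Therefore
$$\frac1{\tau_0}\ge\frac{a\sqrt M\,\log_\nu N}{18\,\nu\Lambda}.$$
For large $N$ this forces $\tau_0=\tau$, and both bounds follow.

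The order in (b) is attained by Theorem 3, applied with $\eta\beta$ in place of $\beta$. Any one of the last relays serves as the output, with the factor $\beta$ moved into its input weights.

For (a), sum the activities in a binary tree of depth $L=\lceil\log_2N\rceil$, with output $u$. Add a neuron obeying $\tau\dot q+q=(1-\theta\tau)q+\theta\tau u$, which realizes the slow synapse. Let the output neuron receive $\beta\big(4\delta\theta u+(1-4\delta\theta)q\big)$, where $\theta=\beta$ and $\delta=(L+1)\tau$. This realizes (6). Initial relay activities add exponentially decaying terms to $y$ and $w$, which change only the constants in the proof of Theorem 2. As in the proof of Theorem 1(b), the circuit is reliable once $\delta\le1$ and $22N\beta^2\delta^2\le1$. These conditions hold with $1/\tau=O(\sqrt N\log N)$. ∎

## 3 Discussion

The size of a WTA with linear pooling is limited by its dynamics, even if inhibition can reach every unit. For short latencies, the largest reliable circuit scales as the square of the ratio between the tie-breaking time $1/a$ and the latency. The limit applies to the units that share one inhibitory signal. Under the conditions of Theorem 2, the number of coupled modules is unrestricted. This gives a quantitative reason for the modular organization proposed by Rutishauser et al. (2011).

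Two mechanisms permit larger circuits. The first is a small fast component added to slow inhibition. It is the lead compensator of classical control, and here it raises the attainable size from at most order $1/(a\delta)$ to order $1/(a\delta)^2$. The second is pooling by a maximum, which makes the leading unit behave as though it were alone.

Several ingredients are known. Gain-margin limits also constrain consensus networks (You & Xie, 2011). Neural circuits for the maximum were studied by Yu, Giese, and Poggio (2002), and comparator trees are used in analog hardware (Demosthenous, Smedley, & Taylor, 1998). Lynch, Musco, and Parter (2016) prove a different trade-off, between decision time and the number of inhibitors, for stochastic spiking WTAs in discrete time. To our knowledge, the square law, the convergence theorem that attains it, and the analysis of the closed-loop decomposition with matching speed bounds are new.

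The results have limits. The constants in Theorem 1 differ by a factor of about 44. Its upper bound concerns convergence from every initial state and uses the twofold range of gain. We proved failure on an open set of inputs only for a pure delay. The lower bounds do not cover designs in which different units receive different inhibitory signals. The gates assume exactly matched weights, and the tree does not reproduce the transients or the unstable equilibria of the original circuit. It remains open whether symmetrically coupled trees converge collectively, as the linearly pooled modules of Theorem 2 do.

## 4 Appendix

### 4.1 Appendix A: A single unit with relayed inhibition

*Proof of Lemma 3.* Let $H$ be the tail of $D$, and put $\xi=x-x^*$. Since $D\star x=x-H\star\dot x-x(0)H$,
$$\dot x=\max\big(-x,\ -(\beta-a)\xi+\psi\big),\qquad\psi=\beta H\star\dot x+\beta x(0)H-\zeta .$$
Because $x\ge0$ and $x\ge\xi$, we have, almost everywhere,
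$$|\dot x|\le(\beta-a)|\xi|+|\psi|,\qquad\frac d{dt}|\xi|\le-2\lambda|\xi|+|\psi| .$$
Use the norm $\|f\|=\sup_{0\le t\le T}e^{\lambda t}|f(t)|$. Then
$$\|\xi\|\le|\xi(0)|+\|\psi\|/\lambda,\qquad\|\dot x\|\le\beta|\xi(0)|+3\max(1,\beta)\|\psi\| .$$

The hypothesis says that $\beta\delta\max(1,\beta)\le1/12$, so $\lambda\delta\le1/24$. By Bernoulli's inequality,
$$\widehat D(-\lambda)=(1-\lambda\tau)^{-3L}\le(1-\lambda\delta)^{-1}.$$
It follows that $e^{\lambda t}H(t)\le2$ and $\int e^{\lambda t}H\,dt=(\widehat D(-\lambda)-1)/\lambda\le2\delta$. Hence
$$\|\psi\|\le2\beta\delta\|\dot x\|+2\beta x(0)+Z\le\tfrac12\|\psi\|+\beta|\xi(0)|+2\beta x(0)+Z .$$
This bounds $\|\psi\|$, and then $\|\xi\|$ and $\|\dot x\|$, by $C(x^*+x(0)+Z)$, uniformly in $T$. ∎

### 4.2 Appendix B: Persistent bursting

*Proof of Proposition 1.* Put $b=N\beta$. If all inputs equal $1$ and all activities agree, then
$$\dot x+x=[v]_+,\qquad v=1+\alpha x-b\,x(t-\delta).$$
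Let $x_0=1/(be^\delta-\alpha)$, which lies in $(0,1]$ for large $b$. Call $x_0e^{-t}$, $-\delta\le t\le0$, the *release history*.

Start from rest or from the release history. In both cases $v\ge1-e^{-t}$ on $[0,\delta]$, so
$$x(\delta)\ge\varphi:=1-(1+\delta)e^{-\delta}>0 .$$
Also $\dot x\le1+ax$, so $x(2\delta)\le C$ with $C$ independent of $b$. Since $\dot x\ge-x$, we have $x(t-\delta)\ge\varphi e^{-(t-2\delta)}$ for $t\ge2\delta$. At time $2\delta$, and for as long afterwards as the units stay silent,
$$v\le1-(b\varphi-\alpha C)e^{-(t-2\delta)} .$$
During silence $v$ tends to $1$. So for large $b$ it is negative from $2\delta$ until a finite first zero $T_0$, and $T_0\to\infty$ as $b\to\infty$. At $T_0$ the recent history is a pure exponential and $v=0$, so it is the release history. Thus the release history generates a periodic orbit, whose period we again call $T_0$. The solution from rest lands on this orbit in finite time.

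Fix $N$ so large that $T_0>3\delta+2$ and $e^{3\alpha\delta-T_0+1}\le\frac12$. Let $\Sigma_\rho$ consist of the states of the full circuit in which all units have been silent for time $\delta$, the mean activity is $2x_0$, and $\max_{i,j}|x_i-x_j|\le\rho$. The periodic orbit passes through $\Sigma_0$ at time $\log2$ before each release.

Start in $\Sigma_\rho$ with $|I_i-1|\le\varepsilon\le\rho$. For small $\rho$, continuous dependence shows that the solution follows the periodic orbit for one cycle. Every unit exceeds $\varphi/2$, and all are silent outside an interval of length $3\delta$. The mean decays back to $2x_0$ after a time of at least $T_0-1$, by which point all units have again been silent for time $\delta$.

Over this cycle $\int\chi\,dt\le3\delta$ in (4). So the largest difference on return is at most
$$e^{3\alpha\delta}\big(e^{1-T_0}\rho+6\delta\varepsilon\big),$$
which is at most $\rho$ for small $\varepsilon$. The solution therefore returns to $\Sigma_\rho$, and the cycle repeats forever. After decreasing $\varepsilon$ if necessary, continuous dependence also shows that the solution from rest reaches $\Sigma_\rho$. ∎
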